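# A short proof that constrained CRSC yields a reduction to MFCQ

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, da Rosa and Secchin proved that, for $\mathcal C^1$ constraints, the constrained constant rank of the subspace component condition (C-CRSC) has two consequences. The inequalities of the subspace component hold as equalities at nearby feasible points, and the feasible set can be locally rewritten so that the Mangasarian-Fromovitz constraint qualification (MFCQ) holds. Their proof relies on earlier theorems for the unconstrained condition, CRSC. We give a direct proof from the inverse function theorem and the mean value theorem. It uses only the two rank requirements in the definition of C-CRSC. Under these two requirements we also obtain the local error bound, as well as the decomposition of the set of Lagrange multipliers that the same authors established under CRSC.

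## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ be of class $\mathcal C^1$. We study the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

and write $\Omega$ for its feasible set.

A constraint qualification (CQ) may fail merely because $\Omega$ is described redundantly. Lu [9] showed that, under Janin's constant rank CQ [8], MFCQ can be restored locally by deleting constraints and turning inequalities into equalities. Minchenko [11] extended this to the CRSC condition of Andreani, Haeser, Schuverdt and Silva [4]. A conic counterpart, interpreted as facial reduction, is given in [3].

Andreani, da Rosa and Secchin [1] introduced the weaker condition C-CRSC, which asks for constant rank only along a manifold defined by some of the constraints. Their central result about it [1, Theorem 10] says that the inequalities of the subspace component still act as equalities and that the reduction to MFCQ is still possible. They also show that C-CRSC is stable and implies a local error bound [1, Corollary 4], and they decompose the multiplier set under CRSC [1, Theorem 11].

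The proof of [1, Theorem 10] eliminates variables by the implicit function theorem. It then checks that the new system has the same subspace component and satisfies CRSC, applies [4, Lemmas 5.3 and 5.4] and [11, Theorem 3.1], and carries the conclusions back. The error bound needs a further argument with sequences of projections. Our numbering and comparison refer to the January 2025 version of [1]; we have not examined the proof in the later revision. The recent paper [2] quotes the theorem from that revision, with the same definition of C-CRSC, and does not reprove it.

We replace this chain with one estimate. Let $c$ collect the equality constraints and the inequalities of the subspace component. Under C-CRSC at $x^*$, *every linear relation among the gradients of $c$ at $x^*$ is satisfied by the values $c(x)$, up to an error $o(\|c(x)\|)$*. We apply this to a relation with positive coefficients on the inequalities, and to the relations expressing the gradients in a basis. These two applications give the two inclusions between $\Omega$ and its reduction. No auxiliary constraint system and no earlier result on CRSC is needed.

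Several ingredients have precedents. The use of positive dependence to force inequalities to vanish goes back to [4, Lemma 5.3], and the form of the reduced system is that of [9, 11]. Our coordinates are those of the textbook proof of the constant rank theorem, a tool used in this subject since [8]. When the rank is constant on a full neighbourhood, our estimate expresses the familiar fact that the image of $c$ is a manifold tangent to the range of its Jacobian; see the proof of [13, Lemma 3.5] for a recent use. For $\mathcal C^2$ data, [2, Lemma 2.3] builds curves in the zero set of $c$ from the two rank requirements of C-CRSC, by two applications of the constant rank theorem. Our contribution is to obtain the estimate under those requirements with a single change of coordinates, and to deduce the reduction directly from it.

Section 2 contains the definitions and the linear algebra, and section 3 proves the reduction theorem. Section 4 treats the error bound and stability, section 5 treats the multipliers, and section 6 concludes.

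**Notation:** $J(x)$ is the set of indices of the inequalities active at $x$, and $B_\delta(x)$ is an open ball. For a vector function $s$, $s_I$ consists of the components indexed by $I$, $s_+$ is the componentwise positive part, and $\nabla s(x)$ is the matrix whose columns are the gradients of the components. The Euclidean norm is $\|\cdot\|$ and the associated distance to a set is $d(\cdot,\cdot)$. We write $a(x)=o(b(x))$ if, for each $\eta>0$, $|a(x)|\le\eta\, b(x)$ on some neighbourhood of $x^*$.

## 2 Preliminaries

Fix $x^*\in\Omega$. For $x\in\Omega$, put

$$\Lambda_0(x)=\{(\lambda,\mu)\mid \nabla h(x)\lambda+\nabla g_{J(x)}(x)\mu=0,\ \mu\ge0\}.$$

MFCQ at $x$ means that $\Lambda_0(x)=\{0\}$, that is, the active gradients are *positive linearly independent*. Following [4], let

$$J_-(x)=\{j\in J(x)\mid -\nabla g_j(x)=\nabla h(x)\lambda+\nabla g_{J(x)}(x)\mu\ \text{ for some }\lambda\text{ and some }\mu\ge0\}.$$

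Moving $\nabla g_j(x)$ from one side to the other shows that

$$j\in J_-(x)\iff \mu_j>0\ \text{ for some }(\lambda,\mu)\in\Lambda_0(x). \tag{1}$$

We abbreviate $J_-=J_-(x^*)$ and $J_+=J(x^*)\setminus J_-$, and we set

$$c=(h,\,g_{J_-}).$$

**Definition 1** ([1, Definition 2]). *A* reparametrization *of $\Omega$ around $x^*$ is a system*

$$\Omega'=\{x\mid h_{I'}(x)=0,\ g_{J'_=}(x)=0,\ g_{J'}(x)\le0\},\qquad J'_=\subseteq J_-,\quad J'\cap J'_==\emptyset,$$

*whose solution set agrees with $\Omega$ near $x^*$. The point $x^*$ is* MFCQ-reducible *if some reparametrization satisfies MFCQ at $x^*$.*

**Definition 2** ([1, Definition 3]). *C-CRSC holds at $x^*$ if there is a subfamily $c_K=(h_{\mathcal I},g_{\mathcal J})$ of $c$ such that*

1. *$\nabla c_K(x)$ has constant rank for $x$ near $x^*$;*
2. *for every $j\in\mathcal J$, $-\nabla g_j(x^*)=\nabla h_{\mathcal I}(x^*)\lambda+\nabla g_{\mathcal J}(x^*)\mu$ for some $\lambda$ and some $\mu\ge0$;*
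3. *$\nabla c(x)$ has constant rank on the set of points $x$ near $x^*$ with $c_K(x)=0$.*

CRSC is the case $K=\emptyset$. We say that the *rank conditions* hold at $x^*$ if items 1 and 3 hold for some $K$.

Call a set $S$ of indices of $c$ a *basis* if the columns of $\nabla c_S(x^*)$ form a basis of the column space of $\nabla c(x^*)$. Our candidates for reparametrizations are

$$\Omega_S=\{x\mid c_S(x)=0,\ g_{J_+}(x)\le0\}.$$

The following standard facts require no rank assumption.

**Lemma 1.** *There is $w=(\bar\lambda,\bar\mu)$ with $\nabla c(x^*)w=0$ and $\bar\mu_j\ge1$ for all $j\in J_-$. Moreover, $\Omega_S$ satisfies MFCQ at $x^*$ for every basis $S$.*

*Proof.* For each $j\in J_-$, use (1) to choose an element of $\Lambda_0(x^*)$ with $\mu_j=1$, and add these elements. By (1) again, the sum vanishes on $J_+$. Its remaining entries form $w$.

Now let $\nabla c(x^*)z+\nabla g_{J_+}(x^*)\nu=0$, with $z$ supported in $S$ and $\nu\ge0$. For large $t$ we have $(z+tw,\nu)\in\Lambda_0(x^*)$, so $\nu=0$ by (1). Then $z=0$ because $S$ is a basis. □

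## 3 Reduction to MFCQ

This is the estimate announced in the introduction.

**Lemma 2.** *Assume the rank conditions at $x^*$. If $\nabla c(x^*)z=0$, then $z^tc(x)=o(\|c(x)\|)$.*

*Proof.* Choose a maximal linearly independent set of columns of $\nabla c_K(x^*)$, indexed by $S_0\subseteq K$, and extend $S_0$ to a basis $S$. Complete $c_S$ with linear functions of $x-x^*$ to a map $\Phi:\mathbb R^n\to\mathbb R^n$ whose Jacobian at $x^*$ is nonsingular. By the inverse function theorem,

$$(u,v)=\Phi(x),\qquad u=c_S(x),$$

are $\mathcal C^1$ coordinates near $x^*$. Let them range over a small product of balls centred at the origin, and put $\hat c=c\circ\Phi^{-1}$. The columns of $\nabla c_S$ are independent throughout this neighbourhood. Since $\hat c_S=u$ does not depend on $v$, the chain rule gives

$$\partial_v\hat c_i=0\quad\text{at every point where }\nabla c_i\in\operatorname{span}\nabla c_S. \tag{2}$$

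We use (2) twice. By item 1, the columns of $\nabla c_{S_0}$ span those of $\nabla c_K$ throughout the neighbourhood. Hence $\partial_v\hat c_K=0$, and $\hat c_K(0,v)=\hat c_K(0,0)=0$. Item 3 therefore applies on the slice $u=0$, so there the columns of $\nabla c_S$ span those of $\nabla c$. Hence $\partial_v\hat c(0,v)=0$, and $\hat c(0,v)=0$.

The $\mathcal C^1$ function $\varphi=z^t\hat c$ thus vanishes on $u=0$, and $\nabla\varphi(0,0)=0$ by the assumption on $z$. By the mean value theorem,

$$|z^tc(x)|=|\varphi(u,v)-\varphi(0,v)|\le\|u\|\max_{0\le t\le1}\|\nabla\varphi(tu,v)\|.$$

The maximum tends to zero as $x\to x^*$, and $\|u\|\le\|c(x)\|$. □

The next theorem contains [1, Theorem 10].

**Theorem 1.** *Suppose that $x^*\in\Omega$ satisfies C-CRSC, or only the rank conditions. Then there is $\epsilon>0$ such that*

1. *$g_{J_-}(x)=0$ for all $x\in\Omega\cap B_\epsilon(x^*)$;*
2. *for every basis $S$, $\Omega_S\cap B_\epsilon(x^*)=\Omega\cap B_\epsilon(x^*)$ and $\Omega_S$ satisfies MFCQ at $x^*$. In particular, $x^*$ is MFCQ-reducible.*

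*Consequently, C-CRSC is a CQ, and so are the rank conditions alone.*

*Proof.* Take $w=(\bar\lambda,\bar\mu)$ from Lemma 1. Since $\bar\mu_j\ge1$ and $|t|=2t_+-t$,

$$\|c(x)\|_1\le\|h(x)\|_1+\sum_{j\in J_-}\bar\mu_j|g_j(x)|=\|h(x)\|_1+\bar\lambda^th(x)+2\bar\mu^tg_{J_-}(x)_+-w^tc(x).$$

By Lemma 2, the last term is $o(\|c(x)\|)$ and can be absorbed into the left-hand side. So, for some $M>0$ and all $x$ near $x^*$,

$$\|c(x)\|\le M\,\|(h(x),g(x)_+)\|. \tag{3}$$

Next, let $S$ be a basis and write $\nabla c_i(x^*)=\nabla c_S(x^*)a^i$ for each $i$. Lemma 2 gives $c_i(x)=(a^i)^tc_S(x)+o(\|c(x)\|)$. Absorbing the errors again and enlarging $M$, we get, for $x$ near $x^*$,

$$\|c(x)\|\le M\,\|c_S(x)\|. \tag{4}$$

Choose $\epsilon$ so that, on $B_\epsilon(x^*)$, (3) holds, (4) holds for each of the finitely many bases, and the constraints inactive at $x^*$ stay negative. Let $x\in B_\epsilon(x^*)$. If $x\in\Omega$, then $c(x)=0$ by (3), which proves item 1 and shows that $x\in\Omega_S$. If $x\in\Omega_S$, then $c(x)=0$ by (4), so $x\in\Omega$. Together with Lemma 1, this proves item 2.

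Finally, suppose that $x^*$ is a local minimizer of $f$ on $\Omega$, and hence on $\Omega_S$. A local minimizer satisfying MFCQ is a Karush-Kuhn-Tucker (KKT) point [10], so

$$\nabla f(x^*)+\nabla c(x^*)z+\nabla g_{J_+}(x^*)\nu=0$$

for some $z$ and some $\nu\ge0$. For large $t$, $(z+tw,\nu)$ is a Lagrange multiplier for (NLP). □

Taking $K=\emptyset$, the same proof recovers [4, Lemma 5.3] and the reduction of CRSC to MFCQ in [11]. The next example shows that omitting item 2 of Definition 2 strictly weakens the hypothesis.

**Example 1** (The rank conditions do not imply C-CRSC). Let $g_1(x)=x_1$, $g_2(x)=-x_1+x_1^2x_2$ and $x^*=(0,0)$. Then $J_-=\{1,2\}$, and $\nabla g(x)$ has rank one if $x_1=0$ and rank two otherwise. The rank conditions hold with $\mathcal J=\{1\}$. However, C-CRSC fails: $\mathcal J=\{1,2\}$ violates item 1, each singleton violates item 2, and $\mathcal J=\emptyset$ violates item 3.

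## 4 Local error bound and stability

The *local error bound* (LEB) holds at $x^*$ if $d(x,\Omega)\le C\|(h(x),g(x)_+)\|$ for some $C>0$ and all $x$ near $x^*$. We use Robinson's classical theorem [12] that a $\mathcal C^1$ system satisfying MFCQ at a point satisfies LEB there. The next two corollaries recover [1, Corollary 4]. Under CRSC, the error bound for $\mathcal C^1$ data is due to Guo, Zhang and Lin [7].

**Corollary 1.** *The rank conditions at $x^*$ imply LEB at $x^*$.*

*Proof.* Fix a basis $S$. For $x\in B_{\epsilon/2}(x^*)$, the points of $\Omega$ and of $\Omega_S$ nearest to $x$ lie in $B_\epsilon(x^*)$, where the two sets agree. Robinson's theorem for $\Omega_S$ and (3) then give, for $x$ near $x^*$,

$$d(x,\Omega)=d(x,\Omega_S)\le C\|(c_S(x),g_{J_+}(x)_+)\|\le C(M+1)\|(h(x),g(x)_+)\|.\qquad\square$$

**Corollary 2.** *If C-CRSC holds at $x^*$, then it holds at every feasible point near $x^*$.*

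*Proof.* Let $x\in\Omega$ be close to $x^*$. By Theorem 1, $c(x)=0$, so $\nabla c(x)$ and $\nabla c_K(x)$ have the same ranks as at $x^*$. Among matrices of a fixed rank, the orthogonal projector onto the kernel is continuous. Hence the projection of $w$ onto $\ker\nabla c(x)$ has positive entries on $J_-$, and $J_-\subseteq J_-(x)$ by (1).

Similarly, adding the relations in item 2 of Definition 2 gives a vector of $\ker\nabla c_K(x^*)$ that is positive on $\mathcal J$. Its projection onto $\ker\nabla c_K(x)$ is also positive on $\mathcal J$, which yields item 2 at $x$.

For a basis $S$, the gradients $\nabla c_S(x),\nabla g_{J_+}(x)$ remain positive linearly independent, since this property is open. Also, $\nabla c_S(x)$ spans the columns of $\nabla c(x)$, and $J(x)\subseteq J(x^*)$. So no element of $\Lambda_0(x)$ has a positive entry in $J_+$, and (1) gives $J_-(x)=J_-$. Items 1 and 3 now hold at $x$ with the same $K$. □

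## 5 On the Lagrange multipliers

Let $x^*$ be a KKT point of (NLP), with multiplier set

$$\Lambda(x^*)=\{(\lambda,\mu)\mid \nabla f(x^*)+\nabla h(x^*)\lambda+\nabla g_{J(x^*)}(x^*)\mu=0,\ \mu\ge0\}.$$

For a reparametrization $\Omega'$, let $\Lambda(x^*;\Omega')_+$ be the set of its multipliers, extended by zeros, that have $\mu\ge0$. Equivalently, it consists of the elements of $\Lambda(x^*)$ that vanish on the constraints absent from $\Omega'$.

We use the representation theorem for polyhedra in standard form [5]. It says that every point of $P=\{y\ge0\mid Ay=b\}$ is the sum of a vector $y^0\ge0$ with $Ay^0=0$ and a convex combination of points of $P$ whose supports index linearly independent columns of $A$.

The following result is [1, Theorem 11] with CRSC weakened to the rank conditions. Whether CRSC could be weakened was asked in [1, section 7].

**Theorem 2.** *If the KKT point $x^*$ satisfies the rank conditions, then*

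$$\Lambda(x^*)=\operatorname{conv}\Big(\bigcup_{\Omega'}\Lambda(x^*;\Omega')_+\Big)+\Lambda_0(x^*),$$

*where $\Omega'$ ranges over the reparametrizations that satisfy MFCQ at $x^*$. The convex hull in this formula is compact.*

*Proof.* The inclusion $\supseteq$ holds because $\Lambda(x^*)$ is convex and is preserved by adding elements of $\Lambda_0(x^*)$.

Conversely, let $(\lambda,\mu)\in\Lambda(x^*)$. Reverse the signs of $\lambda_i$ and $\nabla h_i(x^*)$ whenever $\lambda_i<0$, apply the representation theorem, and restore the signs. This writes $(\lambda,\mu)$ as an element of $\Lambda_0(x^*)$ plus a convex combination of multipliers, each supported on linearly independent gradients. For each such multiplier, the indices of $c$ in its support extend to a basis $S$. The multiplier then belongs to $\Lambda(x^*;\Omega_S)_+$, and $\Omega_S$ is one of the sets $\Omega'$ by Theorem 1.

Each $\Lambda(x^*;\Omega')_+$ is closed. It is also bounded, as in [6]: normalizing an unbounded sequence would give in the limit a nonzero element of $\Lambda_0(x^*)$ supported on the constraints of $\Omega'$, contradicting MFCQ. There are finitely many $\Omega'$, so the convex hull of the union is compact. □

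## 6 Conclusions

The reduction of C-CRSC to MFCQ follows from one change of coordinates and two applications of the estimate in Lemma 2. The argument does not use item 2 of the definition of C-CRSC, and it shows that every basis of the subspace component gives a reduction. The error bound then comes from (3), and the multiplier decomposition from the freedom to choose the basis. Neither conclusion holds under MFCQ-reducibility alone, as [1, Examples 11 and 13] show.
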